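\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Max}{\textsc{White}}
\newcommand{\Min}{\textsc{Black}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Square-Root Law for Potential Reduction in Ergodic Mean Payoff
Stochastic Games with Few Random Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ergodic mean payoff stochastic games with perfect information
(BWR-games) that have $n$ positions, $k$ of them random, integer rewards of
absolute value at most $R$, and probabilities with common denominator $D$.
The pumping algorithm of Boros, Elbassioni, Gurvich and Makino moves a vector of
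potentials along a polygonal path on which the range of the local values never
grows. We ask how many segments a path from the zero potential to a canonical one
needs in the worst case, if directions and lengths are arbitrary and the range may
exceed its initial value by at most $1$.
Let $k\ge18$. For $n,D,R\le N$, where $N\ge k^k$, the answer is
$N^{\Theta(\sqrt k)}$, whereas it is $N^{k+O(1)}$ if only pumping steps are allowed.
For $R\ge D^k$ and $n\ge k\log R$, it is $R\cdot D^{\Theta(k)}$ up to a factor
polynomial in $n$, which is the form of the bound known for pumping.
The lower bounds are unconditional and hold for every rule of choosing the steps.
The upper bounds assert that short paths exist; they are not bounds on running time.
\end{abstract}

\section{Introduction}

\subsection{Basic concepts}

A \emph{BWR-game} is played on a finite digraph $G=(V,E)$ in which every vertex has
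an outgoing arc. The vertices, or \emph{positions}, are divided into black, white and
random ones, $V=V_B\cup V_W\cup V_R$. At a black or white position, also called
\emph{deterministic}, the next arc is chosen by \Min\ or by \Max, respectively. At a
random position $v$, the arc $(v,u)$ is taken with probability $p(v,u)>0$. Each arc
carries a reward $r(v,u)$. \Max\ maximizes, and \Min\ minimizes, the limiting average
of the expected rewards. The game has a value $\mu(v)$ for every initial position $v$,
and it is \emph{ergodic} if this value is a constant $\mu$.

We write $n=|V|\ge2$ and $k=|V_R|$. The rewards are integers of absolute value at
most $R\ge1$, and $D\ge2$ is a common denominator of the probabilities. Logarithms
are binary, $\|\cdot\|$ is the maximum norm, and $\chi_U$ is the indicator vector of a
set $U$. All implied constants are absolute.

A \emph{potential} $x\in\RR^V$ replaces the rewards by
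\[
r_x(v,u)=r(v,u)+x(u)-x(v),
\]
which affects no limiting average. (The sign of $x$ is opposite to that in
\cite{BEGM15}.) The \emph{local value} $m_x(v)$ is the minimum, the maximum, or the
expectation of $r_x$ over the arcs leaving $v$, according as $v$ is black, white, or
random. An arc attaining this minimum or maximum is \emph{locally optimal}. Let
$m_x^-$ and $m_x^+$ be the least and the greatest local value, and call
$M_x=m_x^+-m_x^-$ the \emph{range}. Thus $M_0$ is the range of the given game. In an
ergodic game, a potential is \emph{canonical} if all its local values equal $\mu$. At
such a potential, both players play optimally by choosing locally optimal arcs.

Gurvich, Karzanov and Khachiyan \cite{GKK88} solved games without random positions by
changing the potential step by step so that the range shrinks. Boros, Elbassioni,
Gurvich and Makino \cite{BEGM15} extended this approach to BWR-games. Their
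\emph{pumping algorithm} solves an ergodic game in time
$R\,D^{O(k)}\poly(n,\log R)$, and it is the engine of their pseudo-polynomial
algorithm for all games with fixed $k$. Allamigeon, Gaubert, Katz and Skomra
\cite{AGKS22} obtained better bounds of the same form for value iteration. Recently,
quite different methods have given a quasi-polynomial algorithm for deciding the sign
of the value \cite{Ope26}, and strongly polynomial algorithms for $k=0$ (see
\cite{Com26}) and for every fixed $k$ \cite{LXF26}, the latter with exponent $O(2^k)$.

Less is known about the limits of potential reduction itself. Lebedev \cite{Leb16}
proved an exponential lower bound for a nondeterministic potential transformation
algorithm on parity games. Section~3.6 of \cite{BEGM15} contains two examples. One
forces $\Omega(R)$ iterations of the particular pumping rule used there. The other
forces about $D^{k/2}$ iterations of any algorithm with bounded step length. The second
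example is a Markov chain, so $m_x$ is affine in $x$, and a single long step reaches a
canonical potential without enlarging the range. This leaves open how much can be
gained by longer steps and better directions.

\subsection{Main results}

A \emph{$\tau$-path} is a polygonal path in $\RR^V$ that starts at $0$ and satisfies
$M_x\le\tau$ at all of its points. Its segments are called \emph{steps}. A
\emph{pumping step} adds a multiple of some $\chi_U$ to the potential. A path is
\emph{successful} if, at its endpoint $x$, either $M_x<M_0$, or \Min\ has a locally
optimal strategy that is optimal from every initial position. If $M_0>0$, a path ending
in a canonical potential is successful.

The pumping algorithm, including its subroutine that moves to a vertex of a
polyhedron, generates an $M_0$-path, and so does value iteration; see
Section~\ref{s-known}. Our first theorem applies to every method that generates a
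$\tau$-path, however much time it spends on choosing a step.

\begin{theorem}\label{t-lower}
There is a constant $c>0$ with the following property. Let $k\ge18$, $D\ge2$,
$\tau\ge1$ and $R\ge160\tau$ be integers, and let $\rho=R/\tau$. There is an ergodic
BWR-game with at most $k\log R$ positions, at most $k$ of them random, rewards bounded
by $R$, common denominator at most $D$, and $M_0=1$, in which every successful
$\tau$-path has at least
\[
\frac{c\,\rho}{\log\rho}\cdot
2^{\,c\,\min\left\{k\log D,\ \sqrt{k\log D\,\log\rho},\ k\log\rho\right\}}
\]
steps.
\end{theorem}

The square root in this bound is matched by an upper bound.

\begin{theorem}\label{t-upper}
Every ergodic BWR-game with $k\ge1$ has an $(M_0+1)$-path that ends in a canonical
potential and has at most
\[
\min\Big\{(nR)^{O(k)},\ \ (2k)^{O(k)}\,(nR)^{O(1)}\,
2^{O\left(\sqrt{k\log D\,\log(nR)}\right)}\Big\}
\]
steps.
\end{theorem}

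With pumping steps alone there is no such saving. Here we determine the exponent of
$D$ up to an additive $1$.

\begin{theorem}\label{t-pump}
\textup{(i)} Every ergodic BWR-game has an $(M_0+1)$-path of at most $16n^2RD^k$ pumping
steps that ends in a canonical potential.

\textup{(ii)} For all integers $k,\tau\ge1$, $D\ge2$ and $R\ge4\tau$, there is an ergodic
BWR-game with parameters $n=k+2$, $k$, $D$, $R$ and $M_0=1$, in which every successful
$\tau$-path of pumping steps has at least
$\frac12(\lfloor R/\tau\rfloor-3)D^{k-1}$ steps.
\end{theorem}

To put these bounds together, consider the least number of steps of an $(M_0+1)$-path
ending in a canonical potential. Let $\sigma$ be its maximum over all ergodic games
with parameters at most $n,k,D,R$. Define $\sigma_{\rm pump}$ in the same way for paths
of pumping steps.

\begin{corollary}\label{c-main}
Let $k\ge18$ and $n\ge k\log R$.
\begin{itemize}
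\item[(i)] If $R\ge D^k$, then
$\Omega(R/\log R)\cdot D^{\Omega(k)}\le\sigma\le16n^2RD^k$.
\item[(ii)] If $R\ge\max\{n,k^k\}$, then
$\log\sigma=\Theta\big(\log R+\min\{k\log R,\sqrt{k\log D\,\log R}\}\big)$.
\item[(iii)] If $n=D=R=N\ge k^k$, then $\sigma=N^{\Theta(\sqrt k)}$, while
$\Omega(N^k)\le\sigma_{\rm pump}\le16N^{k+3}$.
\end{itemize}
\end{corollary}

Thus no method that generates $(M_0+1)$-paths can improve the bound of \cite{BEGM15} to
$R\,D^{o(k)}\poly(n,\log R)$ steps, or to $f(k)\poly(n,D,R)$ steps for any function $f$.
When all numbers are small, better directions can lower the exponent from order $k$ to
order $\sqrt k$, and no further. These statements concern paths. They do not apply to
algorithms that jump across potentials of large range, and we do not claim that the
paths of Theorem~\ref{t-upper} can be found efficiently.

\subsection{Main ideas of the proofs}

Counting the segments of all paths in a prescribed region is a known way to analyze
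interior point methods \cite{ABGJ18,ADLNV22}, and it was recently applied to the central
paths of Markov decision processes \cite{MDP26}. Our lower bound starts from a
deterministic gadget that folds a difference of two potentials again and again. This
gadget is a variant of a construction of Bezem, Nieuwenhuis and
Rodr\'{\i}guez-Carbonell \cite{BNR08}. That construction was used in \cite{ABGJ18}, and
Loff and Skomra \cite{LS24} used it to obtain mean payoff games with exponentially many
breakpoints. By itself, the gadget yields the factor $\rho/\log\rho$ in
Theorem~\ref{t-lower}.

The new ingredient is a feedback loop around the gadget. We build it from restarting
chains of random positions, of the kind familiar from slow examples for value
iteration (cf.\ \cite{IM12}). Two chains of length $h$ make the whole gadget behave as
if its rewards were $D^h$ times larger. We then connect $j$ such magnified gadgets in
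series. Roughly, the $i$th one works at scale $R^i$, multiplies the number of
oscillations by $R$, and costs $i\log R/\log D$ random positions. The total cost is
quadratic in $j$, which explains the square root.

For the upper bound we first construct a very long sequence of potentials leading to a
canonical one. In each member of the sequence, the positions form $O(k)$ clusters
separated by wide gaps, and only $(2k)^{O(k)}$ arrangements of clusters occur. Changing
the gaps affects only the random positions, through a linear map whose nonzero minors
are at least $D^{-k}$. A determinant estimate then shows that only about
$k\log D/\log T$ parameters have to be recorded accurately. If two members of the
sequence have similar gaps and agree in these parameters, then one straight step from
the first comes within distance about $T$ of the second. This gives shortcuts, and the
best choice of $T$ produces the same square root.

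\section{Preliminaries}

\subsection{Potential transformations and canonical forms}

The map $F(x)=x+m_x$ is monotone and commutes with the addition of constants. Every map
with these two properties is nonexpansive. Consequently,
\begin{gather}
\|m_x-m_{x'}\|\le2\|x-x'\|,\label{e-lip}\\
x\le x'\ \text{ and }\ x(v)=x'(v)\quad\Longrightarrow\quad m_x(v)\le m_{x'}(v).
\label{e-comp}
\end{gather}
By choosing locally optimal arcs, \Max\ secures an expected transformed reward of at
least $m_x^-$ in each move, and \Min\ concedes at most $m_x^+$. Hence
\begin{equation}\label{e-value}
m_x^-\le\mu(v)\le m_x^+\qquad\text{for all $x$ and $v$.}
\end{equation}
We shall use one further fact about games.

\begin{theorem}[\cite{BEGM13}; see also {\cite[Theorem 2]{BEGM15}}]\label{t-can}
Every ergodic BWR-game has a canonical potential.
\end{theorem}

For a closed interval $I$, let $X_I$ be the set of potentials all of whose local values
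lie in $I$.

\subsection{Paths generated by known algorithms}\label{s-known}

Each local value of $x+t\chi_U$ is monotone in $t$. Therefore a pumping step with both
ends in $X_I$ lies entirely in $X_I$. The pumping iterations of \cite{BEGM15} never
enlarge the interval $[m_x^-,m_x^+]$. The only other operation of that algorithm,
REDUCE-POTENTIALS, moves inside a convex polyhedron contained in $X_{[m_x^-,m_x^+]}$. So
the algorithm generates an $M_0$-path. Its first phase consists of pumping steps and, in
an ergodic game, ends only when the range has decreased. Hence Theorem~\ref{t-pump}(ii)
applies to it as well.

Value iteration moves from $x$ to $F(x)$. For $0<t\le1$, the map $F_t(x)=x+t\,m_x$ is
monotone and commutes with constants. Put $x'=F_t(x)$. Applying $F_t$ to the inequalities
$x+tm_x^-\le x'\le x+tm_x^+$ gives $m_x^-\le m_{x'}\le m_x^+$. Thus value iteration, damped
or not, also generates an $M_0$-path.

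\begin{remark}
Some restriction on the range is necessary for a lower bound. Let $x^*$ be canonical, with
least coordinate $0$. The local values of $tx^*$, $0\le t\le1$, are within $(1-t)R$ of
$t\mu$. So there is always a $2R$-path of one step. It also matters that both ends of the
range are controlled. By \eqref{e-comp}, the potentials $\min\{x^*,t\}$, $t\ge0$, have all
local values at most $m_0^+$, and they lead from $0$ to $x^*$ in fewer than $n$ pumping
steps.
\end{remark}

\subsection{Connecting nearby potentials}

The set $X_I$ is usually not convex. However, it is the fixed point set of a map that is
nonexpansive in the maximum norm, and such sets are known to be metrically convex
(cf.\ \cite{Bai88}). We include the short argument.

\begin{lemma}\label{l-near}
Any $x,x'\in X_I$ can be joined by $\lceil8\|x-x'\|\rceil$ steps, or by $n$ times as many
pumping steps, along which all local values stay within $\frac14$ of $I$.
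\end{lemma}

\begin{proof}
Let $I=[\alpha,\beta]$. Then $X_I$ is the set of fixed points of
\[
y\mapsto\min\{F(y)-\alpha,\ \max\{y,\,F(y)-\beta\}\},
\]
and this map is nonexpansive. If $d=\|x-x'\|>\frac18$, it maps the nonempty box
\[
\{y:\ \|y-x\|\le\tfrac18,\ \|y-x'\|\le d-\tfrac18\}
\]
into itself. By Brouwer's theorem, the box meets $X_I$. Repeating this, we pass from $x$ to
$x'$ through points of $X_I$ in at most $\lceil8d\rceil$ steps of length at most $\frac18$.
Each of these steps can also be made one coordinate at a time. In either case we stay
within $\frac18$ of $X_I$, and \eqref{e-lip} applies.
\end{proof}

\section{Lower bounds}

In this section we normalize the permitted range to $1$. Our games have one loop with
reward $\eta=1/\tau$, all their other rewards are integers, and we study their $1$-paths.
Multiplying rewards and potentials by $\tau$ then gives the games of
Theorems~\ref{t-lower} and~\ref{t-pump}(ii).

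Call a potential \emph{calm} if all its local values lie in $[-1,1]$. When the potential
$x$ is understood, we write $v$ for $x(v)$. The notation $\alpha=\beta\pm\varepsilon$ means
$|\alpha-\beta|\le\varepsilon$.

\subsection{Chains and the driver}

Let $u,v$ be positions, and let $Q=q_1\cdots q_h$ with integers $q_i\ge2$. A \emph{chain of
ratio $Q$ from $u$ around $v$} consists of new random positions $p_1,\dots,p_h$. Put
$p_0=u$. Position $p_i$ moves to $p_{i-1}$ with probability $1/q_i$ and to $v$ otherwise,
in both cases with reward $0$. We call $p_h$ the \emph{end} of the chain. If $Q=1$, then
$h=0$ and the end is $u$.

For a calm potential, $p_i-v=(p_{i-1}-v)/q_i\pm1$. Summing the errors geometrically, we get
\begin{equation}\label{e-chain}
p_h=v+\frac{u-v}{Q}\pm2 .
\end{equation}

A \emph{driver} with ratio $Q$ and integer reward $K\ge4$ consists of two black positions
$a,b$ and a chain of ratio $Q$ from $b$ around $a$. Position $b$ has only a loop, with
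reward $0$. Position $a$ has a loop with reward $\eta$ and an \emph{exit arc}, with reward
$K$, to the end of the chain.

\begin{lemma}\label{l-driver}
Let a game consist of a driver and of further positions. Suppose that at each further
deterministic position $m_0=0$, and that all random arcs have reward $0$. Then the game is
ergodic with value $0$, and $M_0=\eta$. Every potential on a $1$-path is calm, and every
successful $1$-path ends with $a-b\ge Q(K-3)$.
\end{lemma}

\begin{proof}
We have $m_0(a)=\eta$ and $m_0=0$ elsewhere. So $M_0=\eta$, and all values are nonnegative by
\eqref{e-value}. Let \Min\ take the exit arc at $a$ and arcs of reward $0$ elsewhere. White
arcs have nonpositive rewards, so only the exit arc can bring a positive reward. Each use
of it leads to absorption in $b$, before a return to $a$, with probability $1/Q$. The
expected number of uses is therefore finite, and all values are $0$. By \eqref{e-value},
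$M_x\le1$ now implies that $x$ is calm.

Let $x$ be the endpoint of a successful $1$-path. If $M_x<\eta$, then $m_x(a)<\eta$ by
\eqref{e-value}, so the exit arc is locally optimal. The same holds if some locally optimal
strategy of \Min\ is optimal, since staying in the loop at $a$ costs $\eta>0$. Thus
$K+p_h-a\le\eta\le1$, and \eqref{e-chain} gives $(a-b)/Q\ge K-3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-pump}(ii)]
Take the driver alone, with $h=k$, $q_1=\dots=q_k=D$ and $K=\lfloor R/\tau\rfloor$. Consider a
pumping step $t\chi_U$ between calm potentials that changes $a-b$. Up to the addition of a
constant, we may replace $(U,t)$ by $(V\setminus U,-t)$, so assume $a\in U$ and
$b\notin U$. The local value of $p_1$ changes by $-t/D$ if $p_1\in U$, and by $t(1-1/D)$
otherwise. Hence $|t|\le2D$. By Lemma~\ref{l-driver}, the difference $a-b$ has to grow from
$0$ to at least $D^k(K-3)$.
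\end{proof}

\subsection{Folding at a large scale}

Fix a positive integer $B$. A \emph{ladder of depth $\ell$} on positions $f_0,g_0$ has black
positions $f_1,\dots,f_\ell$ and white positions $g_1,\dots,g_\ell$. Put $c_i=2^{\ell-i}B$.
Position $f_i$ has an arc to $f_{i-1}$ with reward $0$ and an arc to $g_{i-1}$ with reward
$c_i$. Position $g_i$ has an arc to $g_{i-1}$ with reward $0$ and an arc to $f_{i-1}$ with
reward $-c_i$. The local values of these positions vanish exactly when
\begin{equation}\label{e-ladder}
f_i=\min\{f_{i-1},\,g_{i-1}+c_i\},\qquad g_i=\max\{g_{i-1},\,f_{i-1}-c_i\}
\qquad(1\le i\le\ell).
\end{equation}
In particular, they vanish at the zero potential. Let $\Phi(f_0,g_0)$ be the value of
$f_\ell$ determined by \eqref{e-ladder}. Each level of \eqref{e-ladder} is monotone and
commutes with constants, and hence so is $\Phi$. By induction on the level, every calm
potential satisfies
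\begin{equation}\label{e-err}
f_\ell=\Phi(f_0,g_0)\pm\ell .
\end{equation}

\begin{lemma}\label{l-fold}
If $0\le\alpha-\beta\le2^\ell B$, then
$\Phi(\alpha,\beta)=\frac12(\alpha+\beta)+\frac12\dist(\alpha-\beta,\,2B\ZZ)$.
\end{lemma}

\begin{proof}
Assume \eqref{e-ladder} with $(f_0,g_0)=(\alpha,\beta)$, and let $d_i=f_i-g_i$. If
$d_{i-1}\le c_i$, then $(f_i,g_i)=(f_{i-1},g_{i-1})$. Otherwise
$(f_i,g_i)=(g_{i-1}+c_i,f_{i-1}-c_i)$. So the sum $f_i+g_i$ does not depend on $i$, and
$d_i=\min\{d_{i-1},2c_i-d_{i-1}\}$. This map sends $[0,2c_i]$ to $[0,c_i]$ and preserves the
distance to $2B\ZZ$. Since $d_\ell\in[0,B]$, we get $d_\ell=\dist(d_0,2B\ZZ)$.
\end{proof}

A \emph{stage} of depth $\ell$ and ratio $Q$ is attached to a pair of positions $(f,g)$, its
\emph{input}, as follows. Take a ladder of depth $\ell$ and put $v=f_\ell$. Let $f_0$ and $g_0$
be the ends of two chains of ratio $Q$ around $v$, one from $f$ and one from $g$. Thus the
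ladder feeds back into its own chains. Finally, add a random position $w$ that moves to $f$
or $g$, each with probability $\frac12$ and reward $0$. The \emph{output} of the stage is the
pair $(v,w)$.

Parametrize a path by time. For $\Lambda>0$, a \emph{$\Lambda$-sweep} of a pair $(f,g)$ is a
time interval at one end of which $f-g=\Lambda/4$, and at the other end $f-g=3\Lambda/4$. We
call sweeps \emph{disjoint} if their interiors are disjoint.

\begin{lemma}\label{l-stage}
Let $\ell\ge2$ and $B\ge8(\ell+3)$. Along a path of calm potentials, every $2^\ell QB$-sweep
of the input of a stage contains $2^{\ell-1}$ disjoint $(QB/2)$-sweeps of its output.
\end{lemma}

\begin{proof}
By \eqref{e-chain}, \eqref{e-err} and the properties of $\Phi$,
\[
v=\Phi\Big(v+\frac{f-v}Q,\ v+\frac{g-v}Q\Big)\pm(\ell+2)
 =v-\frac vQ+\Phi\Big(\frac fQ,\frac gQ\Big)\pm(\ell+2).
\]
Hence $v=Q\,\Phi(f/Q,g/Q)\pm Q(\ell+2)$. Also $w=\frac12(f+g)\pm1$. Since
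$Q(\ell+2)+1\le QB/8$, Lemma~\ref{l-fold} gives
\[
v-w=\tfrac12\dist(f-g,\,2QB\ZZ)\pm QB/8\qquad\text{whenever }0\le f-g\le2^\ell QB .
\]
Suppose that $f-g=iQB$ with an integer $0\le i\le2^\ell$. Then $v-w\le QB/8$ if $i$ is even,
and $v-w\ge3QB/8$ if $i$ is odd.

During the given sweep, $(f-g)/(QB)$ moves continuously between the integers $2^{\ell-2}$ and
$3\cdot2^{\ell-2}$. The first times at which it attains the integers of this range delimit
$2^{\ell-1}$ consecutive time intervals. By continuity, each of them contains a
$(QB/2)$-sweep of $(v,w)$.
\end{proof}

The error $QB/8$ in this proof is much larger than the oscillations produced by later
stages. This does no harm, because Lemma~\ref{l-stage} only needs the input to cross an
interval, and not to do so at a prescribed time.

\subsection{Description of the game}

\begin{proof}[Proof of Theorem~\ref{t-lower}]
Let $\ell$ be the largest integer with $2^\ell\cdot8(\ell+3)\le\rho$, and put $B=8(\ell+3)$.
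Since $\rho\ge160$, we have $\ell\ge2$. Moreover, $\ell=\Theta(\log\rho)$ and
$2^\ell=\Omega(\rho/\log\rho)$. Put
\[
\delta=\lfloor\log D\rfloor,\qquad
\lambda=\min\Big\{\ell,\Big\lfloor\frac{k\delta}9\Big\rfloor\Big\},\qquad
j=\Big\lfloor\min\Big\{\frac k{10},\sqrt{\frac{k\delta}{9\lambda}}\Big\}\Big\rfloor,\qquad
Q_i=2^{i(\lambda+1)} .
\]
As $k\ge18$, we have $\lambda\ge2$ and $j\ge1$.

The game consists of a driver with ratio $Q_j$ and reward $K=2^\ell B$, and of stages
numbered $j,j-1,\dots,0$. Stage $j$ has depth $\ell$, ratio $Q_j$ and input $(a,b)$. For
$i<j$, stage $i$ has depth $\lambda$ and ratio $Q_i$, and its input is the output of stage
$i+1$. Each chain of ratio $2^e$ is built from $\lceil e/\delta\rceil$ factors, all of them
powers of two not exceeding $2^\delta$.

The probabilities have common denominator $2^\delta\le D$, and the rewards are bounded by
$K\le\rho$. The number of random positions is
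\[
\Big\lceil\frac{j(\lambda+1)}\delta\Big\rceil
+\sum_{i=0}^j\Big(2\Big\lceil\frac{i(\lambda+1)}\delta\Big\rceil+1\Big)
\le\frac{(j^2+2j)(\lambda+1)}\delta+3j+2
\le\frac{9j^2\lambda}{2\delta}+5j\le k .
\]
The number of all positions is at most $2+k+2\ell+2j\lambda$. This is at most $k\log R$,
because $\lambda\le\ell\le\log R$, $j\le k/10$ and $\log R>7$.

Lemma~\ref{l-driver} applies to this game. So the game is ergodic, and along a successful
$1$-path $a-b$ grows from $0$ to at least $Q_j(K-3)\ge\frac34Q_jK$. The path therefore
contains a $2^\ell Q_jB$-sweep of $(a,b)$. Since $Q_iB/2=2^\lambda Q_{i-1}B$, we can apply
Lemma~\ref{l-stage} to the stages one after another. We obtain
\[
\Sigma=2^{\ell-1}\cdot2^{j(\lambda-1)}
\]
disjoint $(B/2)$-sweeps of the output $(v,w)$ of stage $0$.

In each of these sweeps choose a time at which $v-w=B/4$. Between any two chosen times lies
an end of a sweep, where $v-w\ne B/4$. As $v-w$ is affine along a step, no step contains two
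chosen times. So the path has at least $\Sigma$ steps. Finally,
$\lambda\ge\min\{\ell,k\delta/18\}$, and therefore
\[
j(\lambda-1)\ge\frac14\min\Big\{\frac{k\lambda}{10},\frac{\sqrt{k\delta\lambda}}3\Big\}
=\Omega\big(\min\{k\delta,\sqrt{k\delta\ell},k\ell\}\big).\qedhere
\]
\end{proof}

\begin{remark}
If steps may be polynomial arcs of degree at most $d$, then each of them contains at most $d$
chosen times, so at least $\Sigma/d$ steps are needed. The digraph can also be made strongly
connected, by adding arcs of reward $0$ from $b$ to all positions. This changes neither $m_0$
nor the value, and the rest of the proof does not use the arcs leaving $b$.
\end{remark}

\section{Upper bounds}

Throughout this section the game is ergodic with value $\mu$, and $I=[m_0^-,m_0^+]$. Note
that $\mu\in I\subseteq[-R,R]$.

\subsection{A long route to a canonical potential}

Let $z\in X_I$ with $z\le0$. For an integer $s\ge0$, consider the potentials $x$ such that
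\begin{equation}\label{e-super}
x\ge z,\qquad\text{and for every $v$,}\quad m_x(v)\le\mu\ \text{ or }\ x(v)\ge s .
\end{equation}
This says that $x\ge\Psi(x)$, where $\Psi(x)=\max\{z,\min\{F(x)-\mu,s\}\}$. (Clipped
equations of this kind are also used in \cite{LXF26}.) The map $\Psi$ is monotone and takes
values in the box $[z,s]$. By the Knaster--Tarski theorem, \eqref{e-super} has a least
solution $x^s$, and $x^s=\Psi(x^s)$. In particular, $z\le x^s\le s$.

\begin{lemma}\label{l-route}
The potentials $x^s$ have the following properties.
\begin{itemize}
\item[(i)] $x^s\in X_I$. Moreover, $m_{x^s}(v)\ge\mu$ if $x^s(v)>z(v)$, and
$m_{x^s}(v)\ge m_z(v)$ otherwise.
\item[(ii)] $x^s\le x^{s+1}\le x^s+1$.
\item[(iii)] $m_{x^s}\le\mu$ for all sufficiently large $s$.
\item[(iv)] $x^s\le2nRD^k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $x^s(v)>z(v)$, the fixed point equation gives $m_{x^s}(v)\ge\mu$. Otherwise we apply
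\eqref{e-comp} to $z\le x^s$. If $x^s(v)<s$, then $m_{x^s}(v)\le\mu$ by \eqref{e-super}.
Otherwise \eqref{e-comp}, applied to $x^s\le s$, gives $m_{x^s}(v)\le m_0(v)$. Together these
bounds show that $x^s\in X_I$.

(ii) The potential $x^{s+1}$ satisfies \eqref{e-super} for $s$, and $x^s+1$ satisfies it for
$s+1$.

(iii) By Theorem~\ref{t-can}, there is a nonnegative canonical potential. It satisfies
\eqref{e-super} for every $s$, so it bounds all $x^s$ from above. Hence $x^s<s$ for large $s$.

(iv) By (ii), it suffices to consider $x=x^s$ for large $s$, when $m_x\le\mu$. Let $v_0$
maximize $x$. Let $U$ be the set of positions reachable from $v_0$ along random arcs and
locally optimal arcs. Suppose that $x>z$ on $U$, and lower $x$ on $U$ by a small constant.
This preserves the local values in $U$ and increases none outside $U$, contradicting the
minimality of $x$. So a simple path of such arcs leads from $v_0$ to a position where
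$x=z\le0$.

We now estimate along this path, as in \cite[Lemmas 1 and 2]{BEGM15}. Put
$e(v)=x(v_0)-x(v)\ge0$, and recall that all local values lie in $[-R,R]$. A locally optimal
arc $(v,u)$ has $e(u)\le e(v)+2R$. At a random position, $\sum_up(v,u)e(u)\le e(v)+2R$, so
each arc has $e(u)\le D(e(v)+2R)$. The path has fewer than $n$ arcs, at most $k$ of them
random. Hence $x(v_0)\le2nRD^k$.
\end{proof}

We use this construction twice. First apply it, with $z=0$, to the mirror game, in which the
players are exchanged and the rewards are negated. The local values of $x$ in the mirror game
are the negatives of those of $-x$ in the given game. Negating the resulting potentials, we get
a sequence in $X_I$ that starts at $0$. By Lemma~\ref{l-route}, it reaches a potential
$z^*\le0$ with $m_{z^*}\ge\mu$, and with $m_{z^*}(v)=\mu$ wherever $z^*(v)<0$.

Next apply the construction to the given game with $z=z^*$. The potential $z^*$ satisfies
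\eqref{e-super} for $s=0$, so $x^0=z^*$. By parts (i) and (iii) of the lemma, $x^s$ is
canonical for large $s$.

We call the concatenation of these two finite sequences the \emph{route}. It leads from $0$ to
a canonical potential inside $X_I$. Consecutive members are at distance at most $1$, and all
members have norm at most $2nRD^k$.

\begin{proof}[Proof of Theorem~\ref{t-pump}(i)]
Apply Lemma~\ref{l-near} to the first and the last member of the route.
\end{proof}

\subsection{Cuts}

The \emph{span} of a potential is the difference between its greatest and least coordinates.
A nonempty proper subset $U$ of $V$ is a \emph{cut} of $x$ if its \emph{width}
\[
\min_{v\in U}x(v)-\max_{v\notin U}x(v)
\]
is at least $3R$. The cuts of a potential are nested. Adding $t\chi_U$ changes the width of
the cut $U$ by $t$, and leaves the other gaps between consecutive coordinates unchanged, as
long as $U$ remains a cut.

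\begin{lemma}\label{l-rigid}
Let $x\in X_I$. No white arc enters a cut of $x$, and no locally optimal arc enters or leaves
one. If the widths of the cuts are changed so that each remains at least $3R$, then the
deterministic positions keep their local values and their locally optimal arcs.
\end{lemma}

\begin{proof}
Both before and after the change, an arc entering a cut has transformed reward at least $2R$,
and an arc leaving a cut has transformed reward at most $-2R$. The other arcs are not affected.
All claims follow, since the local values of $x$ lie in $[-R,R]$.
\end{proof}

A potential in $X_I$ may have up to $n-1$ cuts. The next lemma shows that on the route only
$O(k)$ of them matter, and that there are few possibilities for these. Put
\[
H=3n^3R,\qquad S=4nRD^k .
\]

\begin{lemma}\label{l-cuts}
Let $k\ge1$. There is a collection of $(2k)^{O(k)}$ lists of subsets of $V$, each of length at
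most $2k+2$, with the following property. Every member $x$ of the route can be written as
\begin{equation}\label{e-dec}
x=x^\circ+\sum_{i=1}^qy_i\chi_{U_i},
\end{equation}
where $(U_1,\dots,U_q)$ is a list from the collection, the $U_i$ are distinct cuts of $x$ of
widths $3R+y_i$ with $y_i\in[1,S]$, and $x^\circ$ has span at most $H$.
\end{lemma}

\begin{proof}
Up to an additive constant, negating a potential only replaces the $U_i$ by their complements.
So it suffices to treat the potentials $x^s$, for $z=0$ in the mirror game and for $z=z^*$ in
the given game. Fix one of these two cases, and put $C=3nR$.

Call a number $\theta$ \emph{free} for $x=x^s$ if the interval $[\theta,\theta+C]$ contains no
coordinate of $x$ or of $z$, and $x$ has coordinates on both sides of this interval. Then
$U=\{v:x(v)>\theta\}$ is a cut of $x$ of width greater than $C$. Define the \emph{label} of
$(x,\theta)$ to be the pair
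\[
\big(U\cap V_R,\ \{v:z(v)>\theta\}\big).
\]

\begin{claim}\label{cl-label}
The label determines $U$.
\end{claim}

Let $(x,\theta)$ and $(x',\theta')$ have the same label, where $x=x^s$ and $x'=x^{s'}$. Let $U$
and $U'$ be the corresponding cuts. Narrow all cuts of $x'$ to width $3R$, and translate the
result so that its least coordinate is $\theta$. This gives a potential $\bar x$ with all
coordinates in $[\theta,\theta+C]$. Define
\[
\hat x(v)=\begin{cases}\bar x(v),&v\in U\setminus U',\\ x(v),&\text{otherwise.}\end{cases}
\]
Then $\hat x\le x$, with strict inequality on $U\setminus U'$. Also $\hat x\le\bar x$ outside
$U'$.

We check that $\hat x$ satisfies \eqref{e-super} for $s$. Outside $U\setminus U'$, the conditions
are inherited from $x$ by \eqref{e-comp}. Let $v\in U\setminus U'$. The labels agree, so $v$ is
deterministic. For the same reason, $z(v)\le x'(v)<\theta'$ implies
$z(v)\le\theta\le\hat x(v)$. Since $v\notin U'$, we have $x'(v)<\max x'\le s'$. Hence, by
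Lemma~\ref{l-rigid} and \eqref{e-super},
\[
m_{\bar x}(v)=m_{x'}(v)\le\mu .
\]
If $v$ is white, all its arcs end outside $U'$. If $v$ is black, its locally optimal arcs for
$\bar x$ end outside $U'$. On each of these arcs,
$r_{\hat x}(v,u)\le r_{\bar x}(v,u)\le\mu$. So $m_{\hat x}(v)\le\mu$, as required.

By the minimality of $x$, the set $U\setminus U'$ is empty. By symmetry $U=U'$, and the claim is
proved.

\smallskip
Let $U_1,\dots,U_q$ be the cuts of $x$ that arise from free numbers, and choose one free number
for each. The resulting labels are ordered by componentwise inclusion, and they are distinct by
Claim~\ref{cl-label}.

If $z=0$, the second component of every label is empty, so $q\le k+1$. In this case every cut of
width greater than $C$ arises from a free number. It follows that $z^*$ has at most $k+1$ cuts of
width greater than $C$. If $z=z^*$, the second component of a label is one of those cuts or is
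empty.

In both cases the labels are a totally ordered subset of the product of $2^{V_R}$ with a fixed
totally ordered set of at most $k+2$ elements. A maximal totally ordered subset of this product
has at most $2k+2$ elements, and there are at most $(2k+1)!$ maximal ones. So $q\le2k+2$, and by
Claim~\ref{cl-label} at most $2^{2k+2}(2k+1)!$ lists occur in each case.

Let $y_i$ be the width of $U_i$ minus $3R$, and define $x^\circ$ by \eqref{e-dec}. The widths lie
between $C\ge6R$ and $S$, so $y_i\in[1,S]$. A gap between consecutive coordinates of $x$ that is
longer than $(n+1)C$ contains a free number, since $z$ has only $n$ coordinates. Thus all such gaps
have been narrowed to $3R$ in $x^\circ$, and its span is at most $(n-1)(n+1)C\le H$.
\end{proof}

For a list $(U_1,\dots,U_q)$, define the $k\times q$ matrix $A$ by
\[
A_{vi}=\sum_up(v,u)\chi_{U_i}(u)-\chi_{U_i}(v),\qquad v\in V_R .
\]
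Its entries are multiples of $1/D$ in $[-1,1]$. Suppose that $y$ in \eqref{e-dec} is replaced by
any $y''\ge0$. By Lemma~\ref{l-rigid}, the local values of the deterministic positions do not
change. Those of the random positions change by $A(y''-y)$. Taking $y''=0$, we get
\begin{equation}\label{e-Ay}
\|Ay\|\le\|m_x\|+\|m_{x^\circ}\|\le2R+H\le2H .
\end{equation}

\subsection{Classifying the widths}

The following lemma is the source of the square root. Its proof uses the classical device of
choosing a basis of maximum volume.

\begin{lemma}\label{l-class}
Let $A$ be a $k\times q$ matrix, $k\ge1$, whose entries are multiples of $1/D$ in $[-1,1]$. Let
$\kappa=k+q$ and $T\ge2$. The set $Y=\{y\in[1,S]^q:\|Ay\|\le2H\}$ can be partitioned into at most
\[
(1+\kappa\log S)^q\,(1+64\kappa H)^{k\log(kD)/\log T}
\]
classes so that, for any $y,y'$ in the same class, there is a vector $y''\ge0$ with
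\begin{equation}\label{e-class}
\|A(y''-y)\|\le\tfrac14,\qquad\|y''-y'\|\le4(\kappa+1)HT .
\end{equation}
\end{lemma}

\begin{proof}
Since $(1+1/\kappa)^\kappa\ge2$, the cube $[1,S]^q$ is covered by at most $(1+\kappa\log S)^q$
disjoint boxes of the form $\prod_i[\gamma_i,\gamma_i+\gamma_i/\kappa)$. Fix one of them, and let
$Y'$ be its intersection with $Y$. Put
\[
b_i=\min\{\gamma_i/\kappa,\,4HT\},\qquad L=\{i:\gamma_i/\kappa>4HT\}.
\]
For $y\in\RR^q$, let $y_L$ be obtained from $y$ by setting the coordinates outside $L$ to zero.

Let $A_1,\dots,A_q$ be the columns of $A$, and let $e_1,\dots,e_k$ be the unit vectors. From the
$\kappa$ vectors
\begin{equation}\label{e-list}
b_1A_1,\dots,b_qA_q,\quad4He_1,\dots,4He_k
\end{equation}
choose a basis of $\RR^k$ whose determinant has the largest absolute value. By Cramer's rule,
each vector in \eqref{e-list} has coordinates in $[-1,1]$ in this basis. Let $P$ be the set of
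indices $i$ such that $b_iA_i$ is chosen. Let $\pi$ be the projection onto the linear span of the
chosen unit vectors along the linear span of $\{A_i:i\in P\}$. Let $W$ be the linear span of
$\{\pi A_i:i\in L\}$, and put $d=\dim W$.

We first bound $d$. Choose $d$ indices $i\in L$ for which the vectors $\pi A_i$ are independent.
Their columns, together with the columns indexed by $P$, are independent. Complete the
corresponding vectors of \eqref{e-list} to a basis using $k-|P|-d$ of the vectors
$4He_1,\dots,4He_k$. A nonzero minor of $A$ has absolute value between $D^{-k}$ and $k^k$.
Comparing the determinant of the new basis with that of the chosen one, we get
\[
D^{-k}\,(4HT)^d\,(4H)^{k-|P|-d}\prod_{i\in P}b_i\ \le\ k^k\,(4H)^{k-|P|}\prod_{i\in P}b_i .
\]
Thus $T^d\le(kD)^k$, that is, $d\le k\log(kD)/\log T$.

Now let $y,y'\in Y'$ and $\Delta=y'-y$. We have $\|A\Delta\|\le4H$, and $|\Delta_i|\le b_i$ for
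$i\notin L$. Hence
\[
A\Delta_L=A\Delta-\sum_{i\notin L}\Delta_iA_i
\]
is a combination of the vectors \eqref{e-list} with coefficients in $[-1,1]$. Its coordinates in
the chosen basis therefore lie in $[-\kappa,\kappa]$. This means that, for some $u\in\RR^q$
supported on $P$,
\begin{equation}\label{e-split}
A\Delta_L=Au+\pi A\Delta_L,\qquad|u_i|\le\kappa b_i,\qquad\|\pi A\Delta_L\|\le4\kappa H .
\end{equation}

In particular, the points $\pi Ay_L$, $y\in Y'$, lie in a ball of radius $4\kappa H$ in the
$d$-dimensional normed space $W$. By the usual volume argument, this ball is covered by at most
$(1+64\kappa H)^d$ balls of radius $\frac18$. Partition $Y'$ accordingly.

For $y,y'$ in the same class, take $u$ from \eqref{e-split} and put $y''=y+\Delta_L-u$. Each
coordinate of $y+\Delta_L$ is the corresponding coordinate of $y$ or of $y'$, so
$y''_i\ge\gamma_i-\kappa b_i\ge0$. Next, $A(y''-y)=\pi A\Delta_L$ has norm at most $\frac14$.
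Finally, $y'-y''=(\Delta-\Delta_L)+u$, and its $i$th coordinate has absolute value at most
$(1+\kappa)b_i\le4(\kappa+1)HT$.
\end{proof}

\subsection{Description of the short path}

\begin{proof}[Proof of Theorem~\ref{t-upper}]
Write each member of the route in the form \eqref{e-dec}. By \eqref{e-Ay}, its vector $y$ belongs
to the set $Y$ of Lemma~\ref{l-class}. Color the member by its list of cuts together with the class
of $y$.

Let $x$ and $x'$ have the same color, with vectors $y$ and $y'$. Take $y''$ as in \eqref{e-class},
and put $x''=x^\circ+\sum_iy''_i\chi_{U_i}$. We go from $x$ to $x''$ in one step. Along it, the
local values of the deterministic positions are constant, and those of the random positions change
by at most $\frac14$. The difference $x'-x''$ has span at most
\[
2H+q\,\|y'-y''\|=O(k^2HT).
\]
Adding a constant to $x''$ takes one step and changes no local value. After that, we apply
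Lemma~\ref{l-near} to the interval $I$ enlarged by $\frac14$ on each side. In this way $x$ is joined
to $x'$ by $O(k^2HT)$ steps, along which all local values stay within $\frac12$ of $I$.

Now start at $0$ and repeat the following. Go as above to the last member of the route that has the
current color. If this is not the end of the route, go to the next member, in at most $8$ steps by
Lemma~\ref{l-near}. No color is used twice. We obtain an $(M_0+1)$-path to a canonical potential
with $O(k^2HT)$ steps per color.

It remains to count. Recall that $q\le2k+2$, $k\le n$ and $H=3n^3R$. Choose $T$ by
$\log T=\sqrt{k\log(kD)\log(nR)}$. By Lemmas~\ref{l-cuts} and~\ref{l-class}, the logarithm of the
number of steps is
\[
O\big(k\log(2k)+k\log\log S+\log(nR)+\log T\big).
\]
Put $Z=\log D\,\log(nR)$. Then
\[
\log T\le\sqrt{kZ}+\sqrt{k\log k\,\log(nR)}\le\sqrt{kZ}+k\log k+\log(nR).
\]
Also $\log S\le4kZ$. Since $\log t\le2\sqrt t$ for all $t>0$,
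\[
k\log\log S\le k\log(4k^2)+k\log(Z/k)\le2k\log(2k)+2\sqrt{kZ}.
\]
This proves the second bound of the theorem.

For the first bound, partition $Y$ instead according to the cell of a grid of mesh $\frac14$ that
contains $Ay$. There are at most $(16H+1)^k$ classes, and $y''=y'$ satisfies \eqref{e-class} with
$T=2$. The same construction then gives $(2k)^{O(k)}H^{O(k)}=(nR)^{O(k)}$ steps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c-main}]
The games in Theorems~\ref{t-lower} and~\ref{t-pump}(ii) have $M_0=1$, so we use them with $\tau=2$.
Part (i) follows from Theorems~\ref{t-lower} and~\ref{t-pump}(i), since
$\log\rho\ge k\log D-1$.

In part (ii), we have $k\log k\le\log R$ and $n\le R$. So the upper bound follows from
Theorem~\ref{t-upper}, and from Theorem~\ref{t-pump}(i) for games without random positions. For the
lower bound, Theorem~\ref{t-lower} gives
\[
\log\sigma=\Omega\big(\log R+\min\{k\log D,\sqrt{k\log D\,\log R},k\log R\}\big).
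\]
The term $k\log D$ can be dropped from the minimum, because
$\sqrt{k\log D\,\log R}\le k\log D+\log R$.

Part (iii) follows from part (ii) and Theorem~\ref{t-pump}.
\end{proof}

\begin{remark}
This section does not use the integrality of the rewards. By scaling, Theorem~\ref{t-upper}
therefore holds for $(M_0+\varepsilon)$-paths, $0<\varepsilon\le1$, with $R$ replaced by
$\lceil R/\varepsilon\rceil$. We have not determined the best possible form of the factor
$(2k)^{O(k)}$, which matters only when $R<k^k$.
\end{remark}

\end{document}
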